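# A proof of the generalized Opial theorem without weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cegielski proved in 2007 a version of Opial's theorem for iterations $x_{k+1}=U_kx_k$ in a closed convex subset of a real Hilbert space. It gives weak convergence to a fixed point of a nonexpansive operator $U$, provided that $\operatorname{Fix}U\neq\varnothing$, the iterates are Fejér monotone with respect to $\operatorname{Fix}U$, and the step lengths tend to zero and dominate a fixed positive multiple of $\|Ux_k-x_k\|$. We prove this theorem in full generality by a short argument which needs only completeness and the metric projection. Weak compactness, subsequences, Opial's inequality and the demiclosedness principle are not used. We then derive the theorems of Opial and of Krasnoselskii–Mann, and two known convergence results for convex feasibility problems.

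**Keywords:** nonexpansive operators, Fejér monotone sequences, metric projection, fixed points, weak convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C\subset\mathcal H$ is closed and convex. Many methods of convex optimization look for a fixed point of a nonexpansive operator $U:C\to\mathcal H$. Typically, their iterates $x_k\in C$ never move away from any fixed point, and $\|Ux_k-x_k\|\to0$. If $U$ has a fixed point, such a sequence converges weakly to one. Opial (1967) proved this for the orbits of $U$, and Cegielski (2007, Theorem 1 and Remark 2) for iterations with varying operators.

The simplest proof known to us is the textbook one, see Bauschke, Combettes (2017, Corollary 4.28 and Theorem 5.5) and also Arakcheev, Bauschke (2026, Corollary 2.3). It rests on five facts:

- (a) a bounded sequence has a weakly convergent subsequence;
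- (b) $C$ is weakly closed, so that $U$ is defined at the weak cluster points of $(x_k)$;
- (c) $I-U$ is demiclosed, so that these cluster points are fixed points;
- (d) any two weak cluster points lying in $\operatorname{Fix}U$ coincide;
- (e) a bounded sequence with only one weak cluster point converges weakly, by a second use of (a).

The deepest of them is (a), which is usually obtained from a diagonal argument and the Riesz representation theorem, or from general compactness theorems. The whole chain can be seen in the formalization of Bai et al. (2026). Cegielski's proof has the same plan. It obtains (c) and (d) from Opial's lemmas, the convexity of $\operatorname{Fix}U$ and an auxiliary minimization lemma.

We give a proof which uses none of (a)–(e) and has two steps. First, one metric projection shows that any point of $\mathcal H$ can be replaced by a fixed point which is asymptotically at least as close to $(x_k)$. Second, we expand one square. The resulting estimate gives both the limit point and the weak convergence to it. The only result quoted is the projection theorem, which the textbook proof also uses, for (b).

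## 2. Main result

An operator $U:C\to\mathcal H$ is *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for $x,y\in C$. Its set of fixed points $\operatorname{Fix}U$ is then closed, because $U$ is continuous and $C$ is closed. A sequence $(x_k)$ is *Fejér monotone* with respect to a set $D$ if $(\|x_k-z\|)$ is nonincreasing for each $z\in D$.

Operators $U_k:C\to C$ and a starting point $x\in C$ generate the sequence
$$x_1=x,\qquad x_{k+1}=U_kx_k,\quad k=1,2,\dots \tag{1}$$
The sequence $(U_k)$ is *asymptotically regular* if $\|x_{k+1}-x_k\|\to0$ for every starting point.

**THEOREM 1** (Cegielski, 2007) *Suppose that $C\subset\mathcal H$ is closed and convex, $U:C\to\mathcal H$ is nonexpansive and $\operatorname{Fix}U\ne\varnothing$. Let $(x_k)$ be given by (1) for an asymptotically regular sequence $(U_k)$. If $(x_k)$ is Fejér monotone with respect to $\operatorname{Fix}U$ and there is $\alpha>0$ with*
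$$\|U_kx_k-x_k\|\ge\alpha\|Ux_k-x_k\|,\qquad k=1,2,\dots, \tag{2}$$
*then $(x_k)$ converges weakly to a fixed point of $U$.*

**REMARK 1** Several ideas in the proof below come from earlier work.

- Minimizing an asymptotic distance to the sequence goes back to Opial (1967) and to the asymptotic center of Edelstein (1972).
- Relation (4) below, required for all $y$, characterizes the $\Delta$-convergence of Lim (1976), which is known to agree with weak convergence in Hilbert spaces (see Devillanova, Solimini, Tintarev, 2016, Proposition 2.2 and Section 5). Proofs of $\Delta$-convergence, such as those of Dhompongsa, Panyanak (2008), are the closest to ours. They keep, however, the plan described in Section 1, with asymptotic centers of subsequences in place of weak cluster points.
- Producing a fixed point by projecting onto an invariant convex set is a known device (see, e.g., Takahashi, Takeuchi, 2011).
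- Weak compactness was removed, by other methods, from proofs of the strong convergence theorems of Browder and Wittmann (see Kohlenbach, 2011, and Ferreira, Leuştean, Pinto, 2019).

What we have not found elsewhere is the use of Lemma 1 to minimize the *lower* limit of the distances over the whole space by means of fixed points. The lower limit accounts for all subsequences at once, so that none has to be extracted.

We recall the projection theorem, a consequence of completeness and the parallelogram law (see, e.g., Bauschke, Combettes, 2017, Theorem 3.16 and Proposition 4.16). If $D\subset\mathcal H$ is nonempty, closed and convex, then each $w\in\mathcal H$ has a unique nearest point $P_Dw$ in $D$, and
$$\|P_Dw-d\|\le\|w-d\|\qquad\text{for all } d\in D. \tag{3}$$

**LEMMA 1** *Let $C$ and $U$ be as in Theorem 1, and let $(x_k)\subset C$ satisfy $\|Ux_k-x_k\|\to0$. Then for every $y\in\mathcal H$ there is $z\in\operatorname{Fix}U$ such that*
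$$\limsup_k\big(\|x_k-z\|-\|x_k-y\|\big)\le0. \tag{4}$$

*Proof.* Let $K$ be the set of all $z\in\mathcal H$ satisfying (4). It contains $y$. It is closed and convex, because the left-hand side of (4) is a convex and $1$-Lipschitz function of $z$. We have $P_C(K)\subset K$ by (3), and $U(K\cap C)\subset K$ because
$$\|x_k-Uz\|\le\|x_k-Ux_k\|+\|x_k-z\|\qquad\text{for } z\in C.$$

Take $u\in\operatorname{Fix}U$ and let $z=P_Ku$. By (3), the point $P_Cz\in K$ is no farther from $u$ than $z$ is. The nearest point is unique, so $z=P_Cz\in C$. Likewise, $Uz\in K$ and $\|Uz-u\|=\|Uz-Uu\|\le\|z-u\|$, so $Uz=z$. ■

*Proof of Theorem 1.* By (2), $\|Ux_k-x_k\|\le\alpha^{-1}\|x_{k+1}-x_k\|\to0$. Put
$$f(y)=\liminf_k\|x_k-y\|^2,\qquad \rho=\inf_{y\in\mathcal H}f(y).$$
By Fejér monotonicity, $f$ is finite, and the lower limit is a limit when $y\in\operatorname{Fix}U$. Since (4) implies $f(z)\le f(y)$, Lemma 1 gives points $z_n\in\operatorname{Fix}U$ with $f(z_n)\le\rho+1/n^2$, $n=1,2,\dots$

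For $\|v\|\le1$ we have
$$\Big\|x_k-z_n-\frac vn\Big\|^2\le\|x_k-z_n\|^2+\frac1{n^2}-\frac2n\langle x_k-z_n,v\rangle .$$
Take lower limits in $k$. The first term on the right converges to $f(z_n)$, hence
$$\rho\le f\Big(z_n+\frac vn\Big)\le\rho+\frac2{n^2}-\frac2n\limsup_k\,\langle x_k-z_n,v\rangle .$$
Applied to $v$ and to $-v$, this yields
$$\limsup_k|\langle x_k-z_n,v\rangle|\le\frac1n\qquad\text{whenever }\|v\|\le1. \tag{5}$$

Since $z_n-z_m=(x_k-z_m)-(x_k-z_n)$, we get from (5) that $|\langle z_n-z_m,v\rangle|\le1/n+1/m$ whenever $\|v\|\le1$. In other words, $\|z_n-z_m\|\le1/n+1/m$. Thus $(z_n)$ converges in norm to a point $x^*$ of the closed set $\operatorname{Fix}U$. By (5) again,
$$\limsup_k|\langle x_k-x^*,v\rangle|\le\frac1n+\|z_n-x^*\|\qquad\text{whenever }\|v\|\le1 .$$
Letting $n\to\infty$, we conclude that $(x_k)$ converges weakly to $x^*$. ■

**REMARK 2** The proof uses only two properties of $(x_k)\subset C$: that $\|Ux_k-x_k\|\to0$, and that $(\|x_k-z\|)$ converges for every fixed point $z$. Moreover, once $u$ is chosen, the point $P_Ku$ in Lemma 1 does not depend on $U$. Taking for $u$ a common fixed point, we obtain the following statement by the same proof.

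*Let $T_i:C\to\mathcal H$, $i\in J$, be any nonempty family of nonexpansive operators with $F=\bigcap_{i\in J}\operatorname{Fix}T_i\ne\varnothing$. Suppose that $(x_k)\subset C$, that $\|T_ix_k-x_k\|\to0$ for each $i\in J$, and that $(\|x_k-z\|)$ converges for each $z\in F$. Then $(x_k)$ converges weakly to a point of $F$.*

This covers, in particular, the weaker assumptions of Cegielski (2007, Remark 2).

**COROLLARY 1** (Opial's theorem) *Let $C\subset\mathcal H$ be closed and convex, and let $U:C\to C$ be nonexpansive and have a fixed point. If $\|U^{k+1}x-U^kx\|\to0$ for all $x\in C$, then every orbit $(U^kx)$ converges weakly to a fixed point of $U$.*

*Proof.* Nonexpansivity makes every orbit Fejér monotone with respect to $\operatorname{Fix}U$. Apply Theorem 1 with $U_k=U$ and $\alpha=1$. ■

**COROLLARY 2** (Krasnoselskii–Mann theorem) *Let $C\subset\mathcal H$ be closed and convex, and let $U:C\to C$ be nonexpansive and have a fixed point. Let $x_1\in C$ and*
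$$x_{k+1}=(1-\lambda_k)x_k+\lambda_kUx_k,$$
*where $\lambda_k\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Then $(x_k)$ converges weakly to a fixed point of $U$.*

*Proof.* For $z\in\operatorname{Fix}U$,
$$\begin{aligned}\|x_{k+1}-z\|^2&=(1-\lambda_k)\|x_k-z\|^2+\lambda_k\|Ux_k-z\|^2-\lambda_k(1-\lambda_k)\|Ux_k-x_k\|^2\\&\le\|x_k-z\|^2-\varepsilon^2\|Ux_k-x_k\|^2 .\end{aligned}$$
Hence, for any starting point, $(x_k)$ is Fejér monotone with respect to $\operatorname{Fix}U$ and $\|x_{k+1}-x_k\|\le\|Ux_k-x_k\|\to0$. Apply Theorem 1 with $U_k=(1-\lambda_k)I+\lambda_kU$ and $\alpha=\varepsilon$. ■

## 3. Applications to convex feasibility problems

Given nonempty closed convex sets $C_1,\dots,C_m\subset\mathcal H$, the convex feasibility problem asks for a point of their intersection. The two convergence results below are known. They illustrate that projection methods for this problem can also be analyzed without weak compactness. We use two standard properties of the projection onto a nonempty closed convex set $D$ (see, e.g., Bauschke, Combettes, 2017, Chapter 4): the reflection $2P_D-I$ is nonexpansive, and
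$$\|P_Dx-z\|^2\le\|x-z\|^2-\|P_Dx-x\|^2\qquad\text{for } x\in\mathcal H,\ z\in D. \tag{6}$$

**EXAMPLE 1** Let $P=\sum_i\omega_iP_{C_i}$, where the weights $\omega_i$ are positive and sum to $1$. Suppose that $\operatorname{Fix}P\neq\varnothing$. The sets $C_i$ need not have a common point. Consider the *simultaneous projection method*
$$x_{k+1}=x_k+\mu_k(Px_k-x_k),$$
where $\mu_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon>0$ (see Combettes, 1994, Theorem 4, and Cegielski, 2007, Example 1). The operator $U=2P-I$ is a convex combination of reflections, hence nonexpansive, and $\operatorname{Fix}U=\operatorname{Fix}P$. The method is the iteration of Corollary 2 with $C=\mathcal H$ and $\lambda_k=\mu_k/2$. Thus $(x_k)$ converges weakly to a fixed point of $P$.

**EXAMPLE 2** Suppose that $F=\bigcap_iC_i\ne\varnothing$. In the method with *remotest set control* (see, e.g., Bauschke, Borwein, 1996), $x_{k+1}$ is the projection of $x_k$ onto a set $C_i$ which is farthest from $x_k$. By (6),
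$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\max_i\|P_{C_i}x_k-x_k\|^2\qquad\text{for } z\in F.$$
Therefore $(\|x_k-z\|)$ converges for each $z\in F$, and $\|P_{C_i}x_k-x_k\|\to0$ for each $i$. By Remark 2 with $C=\mathcal H$ and $T_i=P_{C_i}$, the sequence $(x_k)$ converges weakly to a point of $F$.
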